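# Universality of full-batch ADAM and RMSProp on quadratics, and convergence to strict saddle points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterexamples for ADAM usually rely on an adversary or on mini-batch noise, and the algorithm is expected to be much tamer with the exact gradients of one fixed objective. We prove that, in a precise sense, it is not. Fix any step size and shift $\alpha,\xi>0$ and any $\beta_1\le\beta_2$ with $\beta_2\ge0.8$, such as the default values. Every bounded, eventually periodic online run of ADAM is reproduced by some coordinates of full-batch ADAM on a strongly convex quadratic. This holds to any accuracy, for all time, and from an open set of initial points. A general bounded run is reproduced up to any given time, after which one of its segments is repeated forever.

We then apply the construction to saddle points. For $\beta_1<\beta_2$, ADAM can stay bounded on a quadratic whose negative curvature exceeds all its positive curvature by an arbitrary factor. For an open dense set of $\beta_2\in(0.8,1)$, RMSProp with no shift and steps $\alpha/\sqrt t$ can converge to a non-degenerate strict saddle. Both happen from open sets of initial points.

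## 1 Introduction

RMSProp [1] and ADAM [2] turn a stream of gradients into a stream of iterates, one coordinate at a time. In online learning the stream is arbitrary. In full-batch optimization it is $\nabla f(x_t)$ for a single function $f$, and in the simplest case it is $Hx_t$ for a positive definite matrix $H$. For gradient descent, Heavy-Ball (HB) and Nesterov's method (NAG), this last restriction is severe: with constant parameters, a bounded run is a sum of decaying modes and modes of period two. We ask how severe it is for adaptive methods.

Reddi, Kale and Kumar [3] showed that a periodic stream can mislead ADAM. De, Mukherjee and Ullah [4] proved that deterministic RMSProp and ADAM nevertheless reach approximate criticality, and concluded that online intuition does not carry over to offline problems. Their step sizes are tied to the objective or tend to zero. With practical constant steps, full-batch ADAM keeps oscillating [5]. On quadratics, orbits of period two are well understood [6, 7, 8], and orbits of period four are known for some $\beta_2\le\beta_1^2$ [8]. Invariant circles and tori of these methods have been found numerically [9]. These works are the closest to ours, and they leave open which long-run behaviours are possible.

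Two further points in [4] concern the quality of the limit. In their experiments the smallest Hessian eigenvalue keeps improving under NAG but stagnates under RMSProp and ADAM. They also ask whether the shift $\xi$ is needed, and show in their Theorem 3.3 that first-order criticality does not need it. Almost sure avoidance of strict saddles is known for gradient descent with constant or vanishing steps [10, 11, 12], for HB [13] and for AdaGrad [14]. Escape results for RMSProp-type methods such as [15] use gradient noise.

**A summary of our contributions**

- We prove a transfer theorem from the online setting to the offline one (Theorem 3.1). Strongly convex quadratics already generate the gradient streams of all bounded, eventually periodic online runs. In particular, they can imitate any bounded mini-batch training run (Corollary 3.2).
- We show that strict saddles can attract these methods. This happens on exact quadratics at the default hyperparameters (Theorem 3.3). It also happens with vanishing steps and no momentum, for the algorithm and function class of Theorem 3.3 in [4] (Theorem 3.4).

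*Remark.* Universality has been proved for other learning dynamics, such as replicator dynamics in matrix games [16]. HB can cycle on non-quadratic strongly convex functions [17]. Our proofs use the classical locking of an oscillator at a resonance [18] and Darboux's coefficient asymptotics [19]. The stabilization of a saddle by oscillation is in the spirit of Kapitza's pendulum.

## 2 Notations and Pseudocodes

We write $\theta_i=1-\beta_i$, $a_i=\theta_i/(1+\beta_i)$ and $b=\beta_1\beta_2$. The first $k$ coordinates of $x$ are denoted by $[x]_k$. Operations on vectors are coordinatewise.

**Algorithm 1 (ADAM).** Input: $x_1$, parameters $\beta_1,\beta_2\in[0,1)$, steps $\alpha_t>0$ and shifts $\xi_t\ge0$. Set $m_0=v_0=0$. For $t=1,2,\dots$, receive $g_t$ and put
$$m_t=\beta_1m_{t-1}+\theta_1g_t,\qquad v_t=\beta_2v_{t-1}+\theta_2g_t^2,\qquad x_{t+1}=x_t-\alpha_t\frac{m_t}{\xi_t+\sqrt{v_t}}.$$

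RMSProp is the case $\beta_1=0$. With zero shift it coincides with Algorithm 2 of [4]. A run is *online* if the $g_t$ are arbitrary, and *full-batch on $f$* if $g_t=\nabla f(x_t)$.

**Definition 1 (Standard ADAM).** Fix $\alpha,\xi>0$. *Standard ADAM* means either $\alpha_t=\alpha$ and $\xi_t=\xi$, or the bias-corrected algorithm of [2], in which
$$\alpha_t=\frac{\alpha\sqrt{1-\beta_2^t}}{1-\beta_1^t},\qquad \xi_t=\xi\sqrt{1-\beta_2^t}.$$
Our results on standard ADAM hold for both versions.

Throughout we assume
$$0\le\beta_1\le\beta_2,\qquad 0.8\le\beta_2<1. \tag{1}$$
This includes $(0.9,0.999)$, $(0.9,0.95)$ and the pair $(0.99,0.999)$ favoured in [4].

## 3 Universality and Attracting Saddles for ADAM and RMSProp

**Theorem 3.1. Strongly convex quadratics imitate every bounded online run (Proof in subsection A.4).** Let standard ADAM receive a bounded sequence $c_t\in\mathbb R^k$ and produce bounded iterates $y_t$. Let $\epsilon>0$ and let $T,n\ge1$ be integers. Then there are a positive definite $H\in\mathbb R^{d\times d}$, a non-empty open set $\mathcal U\subset\mathbb R^d$, and times $t_2>t_1\ge T$ with $n\mid t_2-t_1$, with the following property.

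For every $x_1\in\mathcal U$, the same algorithm run full-batch on $\frac12x^\top Hx$ satisfies
$$\|[x_t]_k-y_{\iota(t)}\|+\|[Hx_t]_k-c_{\iota(t)}\|\le\epsilon\qquad\text{for all }t\ge1 .$$
Here $\iota(t)=t$ for $t<t_2$, and afterwards $\iota$ cycles through $t_1,\dots,t_2-1$. If $c_t$ is eventually periodic, one can take $\iota(t)=t$ for all $t$.

Uniform continuity on bounded sets gives the following consequence.

**Corollary 3.2. A quadratic imitates mini-batch training.** Let $f_1,\dots,f_n\in C^1(\mathbb R^k)$, and suppose that the run with $c_t=\nabla f_{i_t}(y_t)$ is bounded. Then in Theorem 3.1 one can also ensure
$$\big\|[Hx_t]_k-\nabla f_{i_{\iota(t)}}([x_t]_k)\big\|\le\epsilon\qquad\text{for all }t\ge1 .$$
For cyclic sampling, $i_{\iota(t)}=i_t$.

*Remark.* The minimizer of the quadratic is $0$, while $y_t$ may travel to any point and rest there. So averaging the iterates, which suppresses the usual period-two oscillation [8], need not recover the minimizer. This does not contradict the theorems of [4], since our step size is fixed before the objective is chosen.

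**Theorem 3.3. ADAM can stay forever near a quadratic saddle (Proof in subsection A.5).** Let $\beta_1<\beta_2$ and $\alpha,\xi,R>0$. There is an invertible symmetric $H$ with $\lambda_{\min}(H)\le-R\,\lambda_{\max}(H)<0$ such that full-batch standard ADAM on $\frac12x^\top Hx$ has bounded iterates for a non-empty open set of initial points.

On this objective, gradient descent, HB and NAG diverge from almost every initial point, at every constant step size.

**Theorem 3.4. Convergence to a strict saddle with vanishing steps (Proof in subsection A.6).** Let $\alpha_t\to0$ and $\alpha_{t+1}/\alpha_t\to1$. Consider either of the following cases.

(a) $\xi_t=0$ and $(\beta_1,\beta_2)\in\mathcal B$. Here $\mathcal B$ is a fixed relatively open subset of the region
$$1+\beta_1^2\beta_2>3\beta_1(1+\beta_2), \tag{2}$$
and $\mathcal B$ is dense in every slice $\beta_1=\text{const}$ of this region. The region contains all $\beta_1\le1/6$, and in particular RMSProp.

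(b) $\xi_t/\alpha_t$ has a finite positive limit, and $\beta_1<\beta_2$.

Then there are an invertible indefinite $H$, a compactly supported $C^\infty$ function $f$ equal to $\frac12x^\top Hx$ near $0$, and a non-empty open set of initial points from which the full-batch run on $f$ satisfies $\|x_t\|=O(\alpha_t)$.

*Remark (idea of the proofs).* A symmetric Hessian can imitate a one-way coupling, if the sender is duplicated many times. One coordinate oscillating with period two drives a second one to the threshold of a new oscillation. A third coordinate limits the amplitude of that oscillation and locks it to an exact period $q$. The third coordinate then contains every Fourier mode of period $q$, so its time shifts span all $q$-periodic signals. Any such signal can be fed to further coordinates as a gradient.

## 4 Conclusion

At a fixed step size, exact gradients and strong convexity do not protect the coordinates of ADAM from online behaviour, because the other coordinates can act as the adversary. The same mechanism makes RMSProp without a shift converge to strict saddles.

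These are worst-case results. We do not bound the dimension, the condition number or the size of the open sets, and we do not claim to explain the experiments of [4]. The case of zero shift with large $\beta_1$ remains open, because the period-two orbit that starts our construction is then unstable.

# Appendix

## A Proofs of universality and of attraction to saddles

### A.1 Stable orbits and one-way coupling

Dividing $x,g,m$ by $\alpha$ and $v$ by $\alpha^2$ keeps $H$ fixed and gives step size $1$ and shift $\zeta=\xi/\alpha$. We call each coordinate a *unit*. Its state is $S_t=(x_t,m_{t-1},v_{t-1})$, and it moves by
$$x_{t+1}=x_t-u_t,\qquad u_t=\frac{m_t}{\zeta+\sqrt{v_t}}.$$
On bounded runs, bias correction changes $u_t$ by $O(\beta_2^t)$. Periodic orbits always refer to the uncorrected recursion.

**Definition 2.** A periodic orbit of an autonomous or periodically driven system of units is *stable* if $v>0$ along it and the Jacobian over one period has spectral radius less than $1$.

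A *pattern* is a periodic trajectory $(S_t,g_t)$ of one unit with $v>0$. It is *$\lambda$-stable* if it is stable under the feedback $g=g_t+\lambda(x-x_t)$.

A *generator of period $q$* is a positive definite $H$ together with a stable $q$-periodic orbit for $g=Hx$, whose coordinate sequences span all real $q$-periodic sequences.

We use three standard facts.

- **(P1)** A stable orbit persists, and stays stable, under $C^1$-small changes of the map.
- **(P2)** Take an asymptotically stable periodic orbit of a continuous map and $\epsilon>0$. There is $\delta>0$ such that any sequence that starts within $\delta$ of the orbit, and obeys the map up to an error $\delta$ per step, follows the orbit within $\epsilon$ forever. Indeed, some iterate of the period map sends a small ball into the concentric ball of half the radius.
- **(P3)** Multiplying the gradients of one unit by $\Lambda>0$ affects its positions in the same way as dividing its shift by $\Lambda$. So if $\zeta>0$, each unit can be given any positive effective shift.

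**Lemma A.1 (One-way coupling).** Let $H_0$ and $B$ be symmetric. Suppose that $g=H_0x$ has a stable $q$-periodic orbit $x^0_t$, and that the driven system $g=By+Cx^0_t$ has a stable $q$-periodic orbit $y_t$. Let $H^{(n)}$ be the Hessian of
$$\sum_{j=1}^n\tfrac12(x^j)^\top H_0x^j+\tfrac12y^\top By+y^\top C\,\frac1n\sum_{j=1}^nx^j. \tag{3}$$
For large $n$, it has a stable $q$-periodic orbit with all $x^j$ equal. The states and gradients on this orbit tend to the given ones as $n\to\infty$. Moreover, $H^{(n)}$ is within $\|C\|/\sqrt n$ of $H_0\oplus\dots\oplus H_0\oplus B$ in operator norm.

*Proof.* The subspace on which all copies have the same state is invariant. There the gradients are $H_0x+C^\top y/n$ and $By+Cx$. At $1/n=0$ the Jacobian is block triangular with stable diagonal blocks, so (P1) applies. Differences between copies obey the variational equation of $H_0$ along an orbit close to $x^0_t$, so they contract too. The last claim is the norm of the off-diagonal block. ∎

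**Lemma A.2.** Let $H_0$ be a generator of period $q$. Take $k$ patterns of period $q$, the $i$-th being $\lambda_i$-stable with $\lambda_i\neq0$. Then some invertible symmetric $H_1$ has a stable orbit whose first $k$ units follow these patterns to any given accuracy. Its spectrum can be made arbitrarily close to $\operatorname{spec}H_0\cup\{\lambda_1,\dots,\lambda_k\}$.

*Proof.* Take $B=\operatorname{diag}(\lambda_i)$. By the spanning property we can choose $C$ with $(Cx^0_t)_i=g_{t,i}-\lambda_ix_{t,i}$. Apply Lemma A.1 and reorder the coordinates. ∎

### A.2 Proving that generators exist

**Proposition A.3.** Let $N\ge1$. If $\zeta>0$, there is a generator whose period is a multiple of $N$. If $\zeta=0$ and (2) holds, the same is true after an arbitrarily small change of $\beta_2$.

*Proof.* Put $X_t=(-1)^tx_t$, and define $G_t,M_t,U_t$ from $g_t,m_t,u_t$ likewise. Then $G=HX$ and
$$M_t=-\beta_1M_{t-1}+\theta_1G_t,\qquad v_t=\beta_2v_{t-1}+\theta_2G_t^2,\qquad X_{t+1}=-X_t+U_t .$$
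Our final period will be even, so this change preserves periodicity, stability and the spanning property.

A component $w^t$ of $G$ enters $M$ with the factor $a_1F(w)$, and a component $w^t$ of $G^2$ enters $v$ with the factor $L(w)$, where
$$F(w)=\frac{(1+\beta_1)w}{w+\beta_1},\qquad L(w)=\frac{\theta_2w}{w-\beta_2}.$$

**Step 1: the three kinds of unit.** Consider a unit with effective shift $1/\eta-1$, where $0<\eta\le1$. For $G\equiv1$ it has the equilibrium $(X,M,v)=(a_1\eta/2,a_1,1)$. Its linearized transfer function from $G$ to $X$ is $a_1\eta(F-\eta L)/(w+1)$. Under feedback $\lambda$, and with $\kappa=\lambda a_1\eta$, the characteristic polynomial is
$$\chi(w)=(w+1)(w+\beta_1)(w-\beta_2)-\kappa w\big[(1+\beta_1)(w-\beta_2)-\eta\theta_2(w+\beta_1)\big].$$
The roots of $\chi$ have product $b$. We have $\chi(-1)<0$ for $\kappa>0$, and
$$\chi(1)=(1+\beta_1)\theta_2\big(2-\kappa(1-\eta)\big). \tag{4}$$
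Comparing coefficients, $\chi$ has the form $(w-b)(w^2-2cw+1)$ exactly when
$$\kappa=\kappa_*(\eta):=\frac{(1+b)\theta_1(1+\beta_2)}{\beta_2(1-\beta_1^2)+\eta\beta_1(1-\beta_2^2)}.$$

*The passive unit.* At $\kappa=0$ the roots are $-1,-\beta_1,\beta_2$, and $\chi'(-1)>0$. So the equilibrium is stable for small $\lambda>0$.

*The clock.* If $\kappa_*(\eta)>2$, no root meets the unit circle for $0<\kappa\le2$, so the equilibrium is stable at $\kappa=2$. At this value the feedback is exactly $G=\lambda X$. We obtain a one-dimensional positive definite quadratic with a stable orbit on which $X$ is a non-zero constant.

One checks that $\kappa_*(0)>2$. So when $\zeta>0$, a small $\eta$ gives a clock by (P3). When $\zeta=0$ we have $\eta=1$, and $\kappa_*(1)>2$ is condition (2).

*The oscillator.* At $\eta=1$ and $\kappa=\kappa_*(1)$, equation (4) shows that the roots are $b,w_0,\bar w_0$, where
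$$w_0=e^{i\nu_0},\qquad \cos\nu_0=\frac{\beta_2-\beta_1}{1-b},\qquad \tan^2\frac{\nu_0}2=\frac{a_2}{a_1},\qquad 0<\nu_0\le\frac\pi2 .$$
The two middle coefficients of $\chi$ are an invertible affine function of $(\kappa,\kappa\eta)$. Hence for $\omega\in\mathbb C$ near $w_0$ there are $(\kappa,\eta)$, smooth in $\omega$, for which the roots are $\omega,\bar\omega,b/|\omega|^2$.

By (4), $\eta<1$ whenever $\omega$ is close enough to a point $e^{i\nu}$ with $\nu$ slightly below $\nu_0$. These values of $\omega$ are therefore attainable when $\zeta>0$.

When $\zeta=0$ we need $\eta=1$, that is,
$$|1-\omega|^2\big(1-\beta_1\beta_2/|\omega|^2\big)=2(1+\beta_1)(1-\beta_2).$$
This is a non-degenerate linear equation in $\beta_2$. In this case we let $\beta_2$ be its solution, which is smooth in $\omega$.

From now on $w=e^{i\nu}$ is a primitive $q$-th root of unity, where $q=2h$ is a large multiple of $N$ and $\nu<\nu_0$ is close to $\nu_0$. Such roots exist: take $q$ to be a power of $2N$ and the numerator of $\nu/2\pi$ congruent to $1$ modulo $2N$. We abbreviate $F=F(w)$, $L=L(w)$ and $L_2=L(w^2)$.

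**Step 2: the passive unit produces every harmonic.** Drive a passive unit with zero shift by
$$G_t=1+zw^t+\bar zw^{-t}+\lambda Y_t,\qquad Y=X-a_1/2 .$$
We look for a $q$-periodic response $Y_t=Y_t^\perp+(\gamma/\lambda)(-1)^t$, where $Y^\perp$ has no $(-1)^t$ component. The equations are
$$G_t=1+zw^t+\bar zw^{-t}+\lambda Y^\perp_t+\gamma(-1)^t,\qquad Y^\perp_{t+1}+Y^\perp_t=U_t-a_1 .$$
Their linearization in $(Y^\perp,\gamma)$ at $z=\lambda=0$ is invertible, because $F(-1)-L(-1)=1/a_1-a_2>0$. So $(Y^\perp,\gamma)$ is jointly analytic in $(z,\bar z,\lambda)$ near $0$. For a fixed small $\lambda>0$ and small $z$, this response is stable by (P1).

Let $\hat Y_j=q^{-1}\sum_{t=0}^{q-1}w^{-jt}Y_t$. Shifting time by one step replaces $z$ by $wz$. Hence $\hat Y_j$ contains only monomials $z^l\bar z^{l'}$ with $l-l'\equiv j\pmod q$. In particular $\gamma=O(|z|^h)$.

To find the coefficients of the pure powers of $z$, put $\lambda=0$ and set $\bar z=0$ in the power series. Let $\Pi(y)=1+2Ly+L_2y^2$ and $\tilde F=L(-w)/L(-1)$. Then
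$$U_t/a_1=E(zw^t)+\gamma(-1)^tD(zw^t)+O(\gamma^2),$$
where
$$E(y)=\frac{1+Fy}{\Pi(y)^{1/2}}=\sum_jE_jy^j,\qquad D(y)=\frac{1}{a_1\Pi(y)^{1/2}}-\frac{a_2(1+Fy)(1+\tilde Fy)}{\Pi(y)^{3/2}}=\sum_jD_jy^j .$$
The component of $U$ along $(-1)^t=w^{ht}$ must vanish, so $\gamma=-E_hz^h/D_0+O(z^{2h})$. Thus, up to a non-zero factor, the coefficient of $z^j$ in $\hat Y_j$ (in $\gamma$, when $j=h$) is
$$E_j\quad(1\le j\le h),\qquad\qquad E_j-E_hD_{j-h}/D_0\quad(h<j<2h). \tag{5}$$

Write $w=(1+s)/(1-s)$ with $s=i\tau$, $\tau=\tan(\nu/2)$, and put $Q=a_2+2s+a_2s^2$. Then
$$F=\frac{1+s}{1+a_1s},\qquad \tilde F=\frac{1+s}{1+a_2s},\qquad L=\frac{a_2(1+s)}{a_2+s},\qquad L_2=\frac{a_2(1+s)^2}{Q}. \tag{6}$$

If the two roots of $\Pi$ had equal modulus, $L^2/L_2=a_2Q/(a_2+s)^2$ would be real. But $\operatorname{Im}[Q(a_2-s)^2]=-2\tau^3(1-a_2^2)\ne0$. So $\Pi$ has a unique root $y_0$ of smallest modulus, and this root is simple.

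Neither $1+Fy$ nor $1+\tilde Fy$ vanishes at a root of $\Pi$. Indeed, for $F_c=(1+s)/(1+cs)$ with $c\in\{a_1,a_2\}$,
$$F_c^2-2LF_c+L_2=\frac{(1+s)^2s^2\big[(1-ca_2)^2+1-a_2^2+a_2(1-2ca_2+c^2)s\big]}{(1+cs)^2(a_2+s)Q},$$
and the bracket has positive real part.

We now use Darboux's estimate [19]: if $A$ is holomorphic in a disc of radius larger than $|y_0|$, $A(y_0)\ne0$ and $p>0$, then the $j$-th coefficient of $A(y)(1-y/y_0)^{-p}$ is asymptotic to $A(y_0)j^{p-1}y_0^{-j}/\Gamma(p)$. It gives
$$E_j=(C_E+o(1))\,j^{-1/2}y_0^{-j},\qquad D_j=(C_D+o(1))\,j^{1/2}y_0^{-j}.$$
These estimates are uniform for $(w,\beta_2)$ in a small neighbourhood of its base value, because the second root of $\Pi$ stays uniformly farther out. On that neighbourhood $C_E$ and $C_D$ are bounded away from $0$.

So there is $j_0\ge2$, independent of $q$, with $E_j\neq0$ for all $j\ge j_0$. For $1\le j<j_0$,
$$y_0^{2h-j}\big(E_{2h-j}-E_hD_{h-j}/D_0\big)=-C_EC_D/D_0+o(1)\qquad(h\to\infty),$$
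which is non-zero for large $h$. We also have $\hat Y_{q-j}=\overline{\hat Y_j}$, and $X$ has mean close to $a_1/2$. Therefore (5) gives the following, for large $q$ and then small $\lambda>0$.

- **(i)** None of the $q$ Fourier coefficients of $X$ vanishes identically in $z$.
- **(ii)** The coefficient of $\bar z^{q-1}$ in $\hat Y_1$ is non-zero.

**Step 3: the sign of the cubic term.** For $G=1+e$, write $M=a_1(1+\mathsf f)$ and $v=1+2\mathsf y+\mathsf q$. Here $\mathsf f$ and $\mathsf y$ are $e$ filtered by $F(\cdot)$ and $L(\cdot)$, and $\mathsf q$ is $e^2$ filtered by $L(\cdot)$. The cubic part of $U/a_1$ is
$$-\tfrac12\mathsf{fq}+\tfrac32\mathsf{fy}^2+\tfrac32\mathsf{yq}-\tfrac52\mathsf y^3 .$$
So at $\lambda=0$, and for $h\ge4$, the coefficient of $z^2\bar z$ in $\hat Y_1$ is $a_1J/(w+1)$, where
$$J=-F-\tfrac12\bar FL_2+3F|L|^2+\tfrac32\bar FL^2+3L+\tfrac32\bar LL_2-\tfrac{15}2|L|^2L .$$
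We claim that
$$\operatorname{Re}\frac{J}{w-b}<0\qquad\text{at }w=w_0. \tag{7}$$

At $w_0$ we have $\tau^2=a_2/a_1\le1$. Put $\sigma=a_1\tau$ and $p=|L|^2$. By (1), $\sigma\tau=a_2\le1/9$ and $\sigma^2=a_1a_2\le1/9$. Hence $p=\sigma^2(1+\tau^2)/(1+\sigma^2)<1/8$. Substituting (6) gives
$$Z:=\frac{(1+\sigma^2)J}{1+i\tau}=-(1-3p)(1-i\sigma)+\Big(3-\frac{15p}2\Big)(\sigma^2-i\sigma)-\frac{3p(1+i\sigma)^3}{2(1+\sigma^2)}+\frac{(1+\tau^2)\sigma(-1+3\sigma^2+2i\sigma)}{2\big(\sigma(1-\tau^2)+2i\big)}.$$
The third term has negative real and imaginary parts. The last term has modulus at most $\sigma/2$. Therefore
$$\operatorname{Re}Z\le-1+3p+3\sigma^2+\tfrac\sigma2<0,\qquad \operatorname{Im}Z\le\sigma\big(-\tfrac32+\tfrac92p\big)<0 .$$
Since $w_0-b=\big(1-b+i\tau(1+b)\big)/(1-i\tau)$, the left side of (7) is a positive multiple of $(1-b)\operatorname{Re}Z+\tau(1+b)\operatorname{Im}Z$. This proves (7).

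Let $\varrho$ be the residue at $w$ of the oscillator's closed-loop transfer function. At $w_0$ that function is $a_1(\beta_1+\beta_2)w(w-1)/\chi(w)$, so
$$\frac{\varrho\,\bar w_0}{w_0+1}=\frac{a_1(\beta_1+\beta_2)\tau}{2\sin\nu_0}\cdot\frac1{w_0-b}.$$
Define $\Psi(z)=\varrho\,\bar w\,\hat Y_1(z)/z$. We now fix $w$ close to $w_0$ with $q$ large, and then a small $\lambda>0$. By (7), (ii) and the restriction on monomials,
$$\Psi(re^{i\varphi})=\psi(r^2)+\psi_*r^{q-2}e^{-iq\varphi}+O(r^q),\qquad \operatorname{Re}\psi'(0)<0,\quad\psi_*\ne0. \tag{8}$$
Here $\psi$ is analytic, and the expansion can be differentiated in $\log r$ and $\varphi$.

**Step 4: locking.** View $\Psi$ as a planar vector field in the coordinates $(\log r,\varphi)$. By (8), its Jacobian has
$$\text{trace}=2r^2\operatorname{Re}\psi'(0)+O(r^4),\qquad \det=2qr^q\operatorname{Im}\big(-i\,\overline{\psi'(0)}\,\psi_*e^{-iq\varphi}\big)+O(r^{q+2}).$$
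For a suitable $\varphi$ and small $r$, the trace is negative and the determinant is positive. This is an open condition on $z$. By (i), we can pick such a point $z_0$ at which every Fourier coefficient of $X$ is non-zero. With $\mu=-\Psi(z_0)$, the point $z_0$ is a linearly stable zero of the vector field $z(\mu+\Psi(z))$.

Tune an oscillator to $\omega=w(1+\varepsilon\mu)$. Call its feedback $\lambda_o$ and its equilibrium position $X_*$. Couple it to the passive unit by
$$G^o=1+\lambda_o(X^o-X_*)+\frac{\varepsilon}{K}Y,\qquad G=1+\lambda Y+K(X^o-X_*). \tag{9}$$
Multiply the oscillator's deviation from equilibrium by $K$. As $K\to\infty$, the resulting map converges in $C^1$, on compact sets, to a system in which the oscillator is linear. In eigen-coordinates this linear part is
$$z_{t+1}=w(1+\varepsilon\mu)z_t+\varepsilon\big(\varrho+O(\varepsilon)\big)Y_t,\qquad \upsilon_{t+1}=\big(b+O(\varepsilon)\big)\upsilon_t+O(\varepsilon)Y_t .$$
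The passive unit receives $z_t+\bar z_t$ plus a multiple of $\upsilon_t$.

At $\varepsilon=0$, the $q$-step map leaves $z$ fixed. For each small $z$ it has a stable fixed point in the remaining variables, namely $\upsilon=0$ and the response of Step 2. At that point the $q$-step increment of $z$ is
$$\varepsilon q\,z\big(\mu+\Psi(z)\big)+O(\varepsilon^2).$$
Divide the fixed point equation for $z$ by $\varepsilon$. The implicit function theorem then gives a fixed point near $z_0$ for small $\varepsilon>0$.

Two of its multipliers are $1+\varepsilon q\ell_\pm+o(\varepsilon)$, where $\ell_\pm$ are the eigenvalues of the vector field at $z_0$. The others are close to the stable multipliers at $\varepsilon=0$. So the orbit is stable.

Fix such an $\varepsilon<\lambda\lambda_o$. By (P1), system (9) has a stable $q$-periodic orbit for all large $K$ and all small shifts of the passive unit. On it, the passive unit still contains every Fourier mode.

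**Step 5: making the matrix symmetric.** By (P3), we realize the two effective shifts by multiplying the two gradients in (9) by constants $\Lambda_o$ and $\Lambda$. When $\zeta=0$, both constants are $1$. Choose a large $K$ for which $n=\Lambda K^2/(\Lambda_o\varepsilon)$ is an integer.

Replace the oscillator by $n$ copies $X^j$ with mean $\bar X$. Up to additive constants, give the copies and the passive unit the gradients
$$\Lambda_o\Big[\lambda(X^j-\bar X)+\lambda_o\bar X+\frac\varepsilon KX\Big]\qquad\text{and}\qquad\Lambda\big[K\bar X+\lambda X\big].$$
The matrix of this system is symmetric by the choice of $n$, and positive definite because $\varepsilon<\lambda\lambda_o$. When the copies agree, the system is (9). Differences between copies see the small feedback $\lambda$ within $O(1/K)$ of the equilibrium, so they contract by Step 1.

We supply the additive constants from the clock, using Lemma A.1. This gives a positive definite matrix with a stable $q$-periodic orbit, one coordinate of which contains every Fourier mode. The direct sum of $q$ copies, run at the $q$ different phases, is a generator. ∎

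### A.3 Reaching a stable orbit from the standard initialization

**Lemma A.4.** Let $\zeta>0$, and let an invertible symmetric $H_1$ have a stable orbit. Let $(x^\circ_t,g^\circ_t)$ be an online run of standard ADAM whose states and gradients converge to that orbit. For every $\epsilon>0$ there is an invertible symmetric $H$, containing $H_1$ as a principal submatrix, with these properties.

- From a non-empty open set of initial points, the positions and gradients of the $H_1$-coordinates stay within $\epsilon$ of $(x^\circ_t,g^\circ_t)$ for all $t\ge1$.
- $H$ has as many negative eigenvalues as $H_1$, and $\lambda_{\max}(H)\le1+\max\{\lambda_{\max}(H_1),4\zeta/\theta_1\}$.

*Proof.* The given run solves $g=H_1x+e_t$, where $e_t=g_t^\circ-H_1x_t^\circ\to0$. Use continuity over a finite time and (P2) afterwards. This gives $\delta>0$ such that changing $x_1$ and every $e_t$ by at most $\delta$ changes the run by at most $\epsilon$. It remains to produce $e_t$ from further coordinates.

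Take a unit with $g=\lambda x$ and $\kappa:=\theta_1\lambda/\zeta\in(0,2+2\beta_1)$, and start it at a small $x_1=s$. If $\sqrt v$ is neglected, then $x_t=sP_t(\kappa)$, where $P_1=1$ and
$$\kappa P_t=r_t(P_t-P_{t+1})+\beta_1r_{t-1}(P_t-P_{t-1}). \tag{10}$$
Here $r_0=0$. For $t\ge1$, $r_t=1$ without bias correction and $r_t=1-\beta_1^t$ with it.

For these $\kappa$ the limiting linear recursion is exponentially stable, and for small $v$ the true recursion is a small perturbation of it. So the zero state is asymptotically stable, and $x_t/s\to P_t(\kappa)$ uniformly in $t$ as $s\to0$.

We claim that the sequences $P(\kappa)$ span a dense subspace of $c_0$, the space of null sequences. By Hahn–Banach, it suffices to show that any $\ell\in\ell^1$ with $\sum_t\ell_tP_t(\kappa)\equiv0$ is zero. For $\beta_1=0$ this is clear, since $P_t=(1-\kappa)^{t-1}$.

For $\beta_1>0$, the right side of (10) is a self-adjoint Jacobi operator on $\ell^2$ with weights $\beta_1^{-t}$. Its quadratic form is $\sum_t\beta_1^{-t}r_t(P_t-P_{t+1})^2$. The shift $P_t\mapsto P_{t+1}$ has norm $\sqrt{\beta_1}$ in this space, so the spectrum lies in
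$$\big[\theta_1(1-\sqrt{\beta_1})^2,\ (1+\sqrt{\beta_1})^2\big]\subset(0,2+2\beta_1).$$
The $P_t$ are uniformly bounded on this interval, and they are the orthogonal polynomials of the operator's spectral measure. Integrating $\sum_t\ell_tP_t$ against $P_j$ gives $\ell_j=0$. This proves the claim.

Hence a linear read-out $C$ of finitely many such units is within $\delta/2$ of $e_t$ for all $t$. Couple $n$ copies of them to $H_1$ as in (3), with $B=H_1$.

As long as the $H_1$-coordinates are within $\epsilon$ of their bounded target, each copy suffers a gradient error $O(1/n)$. By continuity and (P2), for large $n$ and nearby initial points, the read-out then stays within $\delta$ of $e_t$. This in turn keeps the $H_1$-coordinates within $\epsilon$ of their target. Induction on $t$ gives the first property. The second holds because the off-diagonal block has norm $\|C\|/\sqrt n$. ∎

### A.4 Proving universality (Proof of Theorem 3.1)

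We first show that adding a constant to a periodic gradient sequence increases the total step. This is where $\beta_1\le\beta_2$ is essential to the proof.

**Lemma A.5.** Let $\zeta>0$, and let $c_t$ be an $N$-periodic scalar sequence. Let $m_t,v_t,u_t$ be the periodic response to $g_t=c_t+\gamma$, and put $\Delta(\gamma)=\sum_{t=1}^Nu_t$. If $g\not\equiv0$ and $|g_t|\le R$, then
$$|\partial_\gamma u_t|\le\frac1\zeta+\frac R{\zeta^2},\qquad\Delta'(\gamma)\ge\frac{N\zeta}{(\zeta+R)^2}.$$

*Proof.* We have $\partial_\gamma m_t=1$, and $|\partial_\gamma\sqrt{v_t}|\le1$ by Cauchy–Schwarz. This gives the first bound.

Let $n_t=\theta_1\sum_{j\ge0}\beta_1^jg_{t-j}^2$, so that $n_t\ge m_t^2$. Let $W(v)=\big(2\sqrt v(\zeta+\sqrt v)^2\big)^{-1}$. Using $\sqrt v-|m|\ge(v-m^2)/(2\sqrt v)$, we get
$$\partial_\gamma u_t\ge\frac{\zeta+\sqrt{v_t}-|m_t|}{(\zeta+\sqrt{v_t})^2}\ge\frac{\zeta}{(\zeta+R)^2}+(v_t-n_t)W(v_t).$$
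Substituting $g_t^2=(v_t-\beta_2v_{t-1})/\theta_2$ into $n_t$ gives
$$v_t-n_t=\frac{\theta_1(\beta_2-\beta_1)}{\theta_2}\sum_{j\ge1}\beta_1^{j-1}(v_{t-j}-v_t).$$
Since $W$ is decreasing, the rearrangement inequality gives $\sum_{t=1}^N(v_{t-j}-v_t)W(v_t)\ge0$ for each $j$. Summing over a period finishes the proof. ∎

We also use a forgetting estimate. Suppose that two runs receive the same bounded gradients from some time on, and that their $(m,v)$ differ by $\delta\le1$ at that time. Since $|\sqrt v-\sqrt{v'}|\le|v-v'|^{1/2}$,
$$\sum_t|u_t-u_t'|=O(\sqrt\delta). \tag{11}$$
Below, implied constants depend only on $\zeta,\beta_1,\beta_2,k$ and $\sup_t\|c_t\|$.

**Closing the run.** The online states $S_t$ are bounded. So for any $\delta>0$ there are $t_2>t_1\ge T$ such that $\beta_2^{t_1}\le\delta$, $\|S_{t_2}-S_{t_1}\|\le\delta$, and $2n$ divides $N=t_2-t_1$. Repeat the block $c_{t_1},\dots,c_{t_2-1}$ periodically, and consider one coordinate.

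At the start of the block, the periodic values of $(m,v)$ differ from the online ones by at most $\delta/\theta_2$. By (11), the periodic displacements within the block differ from the online ones by $O(\sqrt\delta)$. In particular $\Delta(0)=O(\sqrt\delta)$.

The function $\Delta$ is continuous, and the condition $g\not\equiv0$ excludes at most one value of $\gamma$. So Lemma A.5 gives $\gamma=O(\sqrt\delta/N)$ with $\Delta(\gamma)=0$. Adding $\gamma$ changes the displacements within the block by $O(\sqrt\delta)$. If the resulting gradient sequence is identically zero, replace it by $\delta(-1)^t$.

We obtain a pattern whose states and gradients are within $O(\sqrt\delta)$ of the online ones on the block. Under feedback $\lambda=0$ its multipliers are $1,\beta_1^N,\beta_2^N$. For small $\lambda$, the Floquet solution belonging to the simple multiplier near $1$ has $\delta x_t=1+O(\lambda)$, and hence $\delta g_t=\lambda+O(\lambda^2)$. That multiplier is therefore $1-\lambda\Delta'+O(\lambda^2)$. By Lemma A.5, the pattern is $\lambda$-stable for small $\lambda>0$.

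**Realizing the run.** Proposition A.3 and Lemma A.2 give a positive definite $H_1$ with a stable orbit whose first $k$ units are within $\delta$ of these patterns.

Define an online run as follows. The first $k$ units receive $c_t$ for $t<t_1$, and the orbit's gradients afterwards. The other units receive the orbit's gradients throughout. Then $(m,v)$ converges exponentially to its values on the orbit, and the positions converge to a translate of the orbit. Choose the initial point so that the translation is zero.

By (11), the first $k$ coordinates of this initial point are within $O(\delta^{1/4})$ of $y_1$. For the same reason, the run is within $O(\delta^{1/4})$ of $(y_{\iota(t)},c_{\iota(t)})$ for all $t$. Take $\delta$ small and apply Lemma A.4.

Finally, suppose that $c_t$ is eventually periodic. Then the steps converge exponentially to a periodic sequence, whose sum over a period is zero because $y_t$ is bounded. So $y_t$ converges to a periodic sequence. Replace $n$ by a common multiple of $n$ and the period, and take $T$ large. Then $c_{\iota(t)}=c_t$, and $\|y_{\iota(t)}-y_t\|$ is uniformly as small as we wish. ∎

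### A.5 Proving that a quadratic saddle can hold ADAM (Proof of Theorem 3.3)

**Lemma A.6.** Let $\beta_1<\beta_2$ and $\zeta=0$. There is a $(-1)$-stable pattern whose gradients consist of a finite block followed by its negative.

*Proof.* We use a block $(g_1,\ \rho g_1,\ K,\ g_4,\ 0,\dots,0)$ that starts from $m_0=0$ and a small $v_0>0$. Here $g_1>0$, and $\rho>1$ is fixed with $\beta_1\rho<\beta_2$. We put $g_4=-\beta_1m_3/\theta_1$, so that $m_4=0$.

For every large number $l$ of zeros, choose $K$ with $\beta_2^lv_4=v_0$. Then $K\to\infty$ as $l\to\infty$. The block returns $(m,v)$ to $(0,v_0)$, and the negated block undoes its displacement. So we have a pattern.

We compute the linearization under $\delta g_t=-\delta x_t$ as $l\to\infty$, with $g_1$ and $v_0$ fixed.

*Steps 3 and 4.* Here $v\asymp K^2$, $m=O(K)$, $\delta m=O(1)$ and $\delta v=O(K)$. So $\delta x$ changes by $O(1/K)$. By the end of the block, $\delta v$ has decayed to $O(1/K)$.

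*The zeros.* Here $m=0$, so $\delta v$ has no effect on $\delta x$. With $p=-\delta m$,
$$p_t=\beta_1p_{t-1}+\theta_1\delta x_t,\qquad\delta x_{t+1}=\delta x_t+p_t/\sqrt{v_t}.$$
At $j$ steps before the end, $1/\sqrt{v_t}=\beta_2^{j/2}/\sqrt{v_0}$, which is summable in $j$. Without that term, the powers of the update matrix converge to $(\delta x,p)\mapsto(\delta x,\delta x)$.

Hence the product over the zeros converges to a map $(\delta x,p)\mapsto A\,\delta x\,(1,e)$, where $A\ge1$ and $e\ge0$ do not depend on $g_1$. All entries are non-negative, so the last step shows that $e\le\sqrt{v_0}$.

The Jacobian of the block therefore tends to a matrix whose range is spanned by $(\delta x,\delta m,\delta v)=(1,-e,0)$. Its only possibly non-zero eigenvalue is $A\,\Theta(g_1)$, where $\Theta(g_1)$ is the value of $\delta x_3$ produced by this vector. The negated block has the same linearization up to the sign of $\delta v$. So the spectral radius over a full period tends to $A^2\Theta(g_1)^2$, and it suffices to find a zero of $\Theta$.

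*Steps 1 and 2.* In the limit $v_0\to0$, the step $u_1$ is locally constant, and $u_2=\phi(g_2/g_1)$ with
$$\phi(\rho)=\frac{\theta_1}{\sqrt{\theta_2}}\,\frac{\beta_1+\rho}{\sqrt{\beta_2+\rho^2}}.$$
The derivative $\phi'(\rho)$ has the sign of $\beta_2-\beta_1\rho$, which is positive. Thus
$$\Theta(g_1)\longrightarrow1-\frac{\phi'(\rho)(\rho-1)}{g_1}\qquad(v_0\to0).$$
This limit is negative for small $g_1$ and positive for large $g_1$. So for small $v_0$, the continuous function $\Theta$ has a zero. Fix this $v_0$ and this $g_1$, and take $l$ large. ∎

By its antisymmetry, the same gradient sequence defines a pattern for every shift and every $(\beta_1,\beta_2)$. By continuity, that pattern is $(-1)$-stable for small shifts and nearby $(\beta_1,\beta_2)$.

Now let $\zeta>0$, and multiply the gradients by a large $\Lambda$. By (P3) we get a $(-\Lambda)$-stable pattern whose period does not depend on $\Lambda$. Fix a generator for this period by Proposition A.3. Lemma A.2 gives an invertible $H_1$ with a stable orbit and a diagonal entry $-\Lambda$. Its largest eigenvalue is positive and bounded independently of $\Lambda$.

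Feed the orbit's gradients to standard ADAM. From a suitable initial point, this online run converges to the orbit. Lemma A.4 then gives $H$ and an open set of bounded runs, with $\lambda_{\min}(H)\le-\Lambda$ and with $\lambda_{\max}(H)$ bounded independently of $\Lambda$. Take $\Lambda$ large. ∎

### A.6 Proving convergence to a strict saddle (Proof of Theorem 3.4)

Let $\mathcal B$ be the set of parameters satisfying (1) and (2) for which some invertible indefinite $H$ has a stable orbit at $\zeta=0$. It is relatively open by (P1). It is dense in each slice by Lemma A.6 and the continuity noted after it, Proposition A.3, and Lemma A.2.

In case (b), put $\zeta=\lim\xi_t/\alpha_t$ and take for $H$ the matrix $H_1$ of subsection A.5. In both cases $H$ has a stable orbit. Denote its gradients by $\hat g_t$.

**The trap.** On $\frac12x^\top Hx$, consider the rescaled state
$$\big(x_t/\alpha_t,\ m_{t-1}/\alpha_t,\ v_{t-1}/\alpha_t^2\big).$$
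It obeys the unit-step map with shift $\xi_t/\alpha_t$, followed by multiplication by powers of $\alpha_t/\alpha_{t+1}$. Near the orbit, this differs from the autonomous map by errors that tend to zero. By (P2), if the rescaled state is close enough to the orbit at a late time $T$, then it stays close. In that case $\|x_t\|\le C\alpha_t$ for all $t\ge T$.

**Entering the trap.** Feed the algorithm $g_t=\alpha_t\hat g_t$ for $t<T$. As $T\to\infty$, the rescaled $(m,v)$ approaches its values on the orbit. Fix a large $T$.

Perturb these gradients slightly, so that $g_1$ has no zero entry and $x_1,\dots,x_T$ are distinct. This is possible because, for fixed signs of $g_1$, each difference $x_i-x_j$ is analytic in the gradients and is non-zero when they all equal $g_1$. Choose $x_1$ so that $x_T/\alpha_T$ is the orbit's position at time $T$. From time $T$ on, use $g_t=Hx_t$.

We must keep the later iterates away from $x_1,\dots,x_{T-1}$. Pick a coordinate $p$ with $H_{pp}>0$, and translate $x_1,\dots,x_T$ by $s$ in that coordinate. For $t>T$, the function $x_{t,p}(s)-s$ is real analytic on $\mathbb R$.

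This function is not constant. Indeed, $m/\sqrt v$ is bounded because $\beta_1^2<\beta_2$, so $g_{j,p}/s\to H_{pp}$ for $T\le j<t$ as $s\to\pm\infty$. The function therefore has non-zero limits of opposite signs. Hence, for all but countably many $s$, none of $x_1,\dots,x_{T-1}$ equals $0$ or a later iterate. Fix a small such $s$.

Since $x_t\to0$, there are disjoint balls around $x_1,\dots,x_{T-1}$ at positive distance from $\{x_t\}_{t\ge T}\cup\{0\}$. Add to $\frac12x^\top Hx$ smooth bumps supported in these balls, so that the gradient at each centre is the prescribed $g_t$. Then multiply by a smooth cutoff that equals $1$ on a large ball. This defines $f$, and the run constructed above is its full-batch run.

Finally, choose $T'\ge T$ so that for $t\ge T'$ the ball of radius $C\alpha_t$ about $0$ misses all the bumps. Since $g_1$ has no zero entry, the first $T'$ steps depend continuously on $x_1$. So runs from nearby initial points enter the trap at time $T$ and miss the bumps between times $T$ and $T'$. After $T'$ they miss the bumps because $\|x_t\|\le C\alpha_t$. All these runs converge to the strict saddle at $0$. ∎
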